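# A Short Proof of the Critical Limit for Grid Search

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Suppose that a function on the unit cube is maximized by comparing $m$ independent sample means, each based on $n$ replications, at points that fill out the cube. Ensor and Glynn found the limit of the largest sample mean when $\log m/n$ tends to a positive constant $c$, assuming that the cumulant generating function of the noise is smooth and that an associated equation has a root. We give a short, self-contained proof of their theorem. The lower bound comes from taking expectations in one inequality between three exponentials, and needs no change of measure and no limit theorem for sums.

## 1. INTRODUCTION

When the performance of a stochastic system can be measured only by simulation, an obvious way to tune it is to try many parameter settings and keep the one with the best average. The reported optimum is then biased upward, since some settings will look good by chance. This paper deals with the size of that bias when the number of settings is exponentially large in the number of runs made at each.

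More formally, let $\Lambda=[0,1]^d$, and suppose that we wish to maximize $\alpha(\theta)=\mathrm EX(\theta)$ over $\Lambda$. Fix a deterministic sequence $\theta_1,\theta_2,\ldots$ in $\Lambda$. For each $i\le m_n$, we average $n$ independent copies of $X(\theta_i)$ to obtain $\overline X_n(\theta_i)$, using independent simulations for different indices $i$. Grid search reports
$$M_n=\max_{1\le i\le m_n}\overline X_n(\theta_i).$$

Devroye [Dev76], [Dev78] studied how fast $m_n$ may grow if such a search is to be consistent. For light-tailed noise, the boundary is the critical regime in which $\log m_n/n$ has a finite positive limit. Ensor and Glynn [EG97, Theorem 4.1] identified the limit of $M_n$ there, and this is the result that we reprove. For rates of convergence and limit distributions in non-adaptive random search, see [CG13].

The difficulty lies in bounding a large deviation probability from below, uniformly in $\theta$. The proof in [EG97] uses the implicit function theorem and a partition of $\Lambda$. It then changes measure, bounds third moments uniformly under the new measures, and applies the Berry–Esseen theorem. One can shorten this by substituting Chebyshev's inequality for the last step, or by quoting the Gärtner–Ellis theorem [DZ93] along a convergent sequence of parameters. The change of measure then remains, either in the argument or inside the quoted theorem. For a single fixed distribution, Cerf and Petit [CP11] avoid it by means of subadditivity and convex duality.

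We use instead the inequality (2.5) below, which is checked by inspection. Its expectation is, up to notation, the reverse Chernoff–Cramér bound of Zhang and Zhou [ZZ20, Lemma 1]; for earlier reversals of Chernoff's bound, see [BO96] and [The07]. Our contribution is to apply it near one maximizing point of $\Lambda$, with exponents for which the critical equation makes one of the three terms dominate. Uniformity in $\theta$ then amounts to the continuity of three functions at that point.

Section 2 states and proves the theorem. Section 3, which is not needed for that proof, deduces the Gaussian limit theorem of [EG97].

## 2. GRID SEARCH WITH LIGHT-TAILED NOISE

Throughout this section, we suppose that
$$\log m_n/n\to c\in(0,\infty) \tag{2.1}$$
as $n\to\infty$. Put $\psi(\theta,\gamma)=\log \mathrm E\exp(\gamma X(\theta))$, and let a prime denote differentiation in $\gamma$. We make two assumptions.

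**A1.** For every box $H=\times_{j=1}^d[a_j,b_j]\subseteq\Lambda$ with $a_j<b_j$ for all $j$,
$$\liminf_{m\to\infty}\frac1m\sum_{i=1}^m I(\theta_i\in H)>0.$$

**A2.** There is a $\gamma_0\in(0,\infty)$ such that:

i.) $\psi$ and $\psi'$ are finite and continuous on $\Lambda\times[0,\gamma_0]$;

ii.) for each $\theta\in\Lambda$, the equation
$$\gamma\psi'(\theta,\gamma)-\psi(\theta,\gamma)=c \tag{2.2}$$
has a root $\gamma(\theta)\in(0,\gamma_0)$.

**THEOREM 2.1.** *Under (2.1), A1 and A2, the root $\gamma(\theta)$ is unique, and*
$$M_n\to K\triangleq\max_{\theta\in\Lambda}\psi'(\theta,\gamma(\theta))$$
*in probability as $n\to\infty$.*

This contains Theorem 4.1 of [EG97]. Our A1 is their A2, and our A2 is implied by their A6, which asks that $\psi$ be twice continuously differentiable in $(\theta,\gamma)$.

**PROOF.** No $X(\theta)$ is a.s. constant, for otherwise the left side of (2.2) would vanish identically. By the Cauchy–Schwarz inequality, therefore, $\psi''>0$ for $0<\gamma<\gamma_0$. The left side of (2.2) has derivative $\gamma\psi''$, so it is strictly increasing and the root is unique. Thus the graph of $\gamma(\cdot)$ is the solution set of (2.2) in $\Lambda\times[0,\gamma_0]$, which is compact by A2 i.). It follows that $\gamma_{\min}\triangleq\min_\theta\gamma(\theta)>0$, and that the maximum $K$ is attained at some point $\theta^*$.

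Set $S_n(\theta)=n(\overline X_n(\theta)-K)$ and $g(\theta,\gamma)=c+\psi(\theta,\gamma)-\gamma K$, so that
$$e^{nc}\,\mathrm E e^{\gamma S_n(\theta)}=e^{ng(\theta,\gamma)}. \tag{2.3}$$
By (2.2),
$$g(\theta,\gamma(\theta))=\gamma(\theta)\big(\psi'(\theta,\gamma(\theta))-K\big)\le0,$$
with equality at $\theta^*$. Fix $\epsilon>0$.

*Upper bound.* Markov's inequality and (2.3), with $\gamma=\gamma(\theta)$, give $\mathrm P(S_n(\theta)\ge n\epsilon)\le e^{-nc-n\epsilon\gamma_{\min}}$ for every $\theta$. Summing over the grid and using (2.1),
$$\mathrm P(M_n\ge K+\epsilon)\le m_ne^{-nc-n\epsilon\gamma_{\min}}\to0. \tag{2.4}$$

*Lower bound.* Let $u=\gamma(\theta^*)$. The strictly convex function $g(\theta^*,\cdot)$ and its derivative both vanish at $u$. Hence we can fix $\delta\in(0,u/2)$ so small that
$$g(\theta^*,u-\delta)>0\qquad\text{and}\qquad g(\theta^*,u-2\delta)<\delta\epsilon.$$
For every real $s$,
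$$e^{(u-\delta)s}\le e^{us}+I(s>-n\epsilon)+e^{(u-2\delta)s-n\delta\epsilon}. \tag{2.5}$$
Indeed, the left side is at most the first term on the right if $s\ge0$, at most the second if $-n\epsilon<s<0$, and at most the third if $s\le-n\epsilon$. Put $s=S_n(\theta)$ and take expectations. By (2.3),
$$e^{nc}\,\mathrm P(\overline X_n(\theta)>K-\epsilon)\ge e^{ng(\theta,u-\delta)}-e^{ng(\theta,u)}-e^{n(g(\theta,u-2\delta)-\delta\epsilon)}. \tag{2.6}$$

At $\theta=\theta^*$, the three coefficients of $n$ on the right are positive, zero and negative, respectively. Let $\eta=g(\theta^*,u-\delta)/3$. By continuity, there is a box $H$ as in A1, containing $\theta^*$, on which the first coefficient is at least $2\eta$ and the other two are at most $\eta$. As soon as $e^{n\eta}\ge3$, we therefore have
$$e^{nc}\,\mathrm P(\overline X_n(\theta)>K-\epsilon)\ge e^{2n\eta}-2e^{n\eta}\ge e^{n\eta}$$
for all $\theta\in H$. By A1 and (2.1), the number $N_n$ of indices $i\le m_n$ with $\theta_i\in H$ is $e^{nc+o(n)}$. Independence and the inequality $1-p\le e^{-p}$ now give, for large $n$,
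$$\mathrm P(M_n\le K-\epsilon)\le\exp\big(-N_ne^{-nc+n\eta}\big)=\exp\big(-e^{n\eta+o(n)}\big)\to0. \tag{2.7}$$
Together, (2.4) and (2.7) prove the theorem. □

The bounds (2.4) and (2.7) are summable in $n$. By the Borel–Cantelli lemma, the convergence in Theorem 2.1 is therefore almost sure whenever the $M_n$ are defined on a common probability space.

## 3. GRID SEARCH WITH GAUSSIAN NOISE

Since A2 involves no derivatives in $\theta$, Theorem 2.1 applies to Gaussian noise whose mean and variance are merely continuous. A rescaling then handles the two non-critical regimes, and we recover Theorem 2.1 of [EG97]. All limits below are in probability.

**COROLLARY 3.1.** *Assume A1 and $m_n\to\infty$. Let $X(\theta)$ be Gaussian with mean $\alpha(\theta)$ and standard deviation $\sigma(\theta)>0$, both continuous on $\Lambda$.*

i.) *If $\log m_n/n\to\infty$, then $\sqrt{n/\log m_n}\,M_n\to\sqrt2\max_\theta\sigma(\theta)$.*

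ii.) *If $\log m_n/n\to c\in(0,\infty)$, then $M_n\to\max_\theta[\alpha(\theta)+\sqrt{2c}\,\sigma(\theta)]$.*

iii.) *If $\log m_n/n\to0$, then $M_n\to\max_\theta\alpha(\theta)$.*

**PROOF.** Here $\psi(\theta,\gamma)=\gamma\alpha(\theta)+\gamma^2\sigma(\theta)^2/2$. Thus A2 holds with $\gamma(\theta)=\sqrt{2c}/\sigma(\theta)$ and any sufficiently large $\gamma_0$, and Theorem 2.1 gives ii.).

For the other cases, we may take $\overline X_n(\theta_i)=\alpha(\theta_i)+\sigma(\theta_i)Z_i/\sqrt n$, where the $Z_i$ are i.i.d. standard normal. Put $V_m=\max_{i\le m}\sigma(\theta_i)Z_i$. Applying ii.) with $\alpha\equiv0$ and $\lceil e^n\rceil$ grid points shows that
$$V_m/\sqrt{\log m}\to\sqrt2\max_\theta\sigma(\theta)$$
along $m=\lceil e^n\rceil$. Since $V_m$ is nondecreasing, the same limit holds along all integers $m$.

Part i.) now follows from $|M_n-V_{m_n}/\sqrt n|\le\max_\theta|\alpha(\theta)|$. In case iii.), we have
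$$M_n\le\max_\theta\alpha(\theta)+V_{m_n}/\sqrt n,$$
and the last term tends to zero. On the other hand, for each fixed $i$ and all large $n$, $M_n\ge\overline X_n(\theta_i)$, and $\overline X_n(\theta_i)\to\alpha(\theta_i)$. The points $\theta_i$ are dense by A1 and $\alpha$ is continuous, so iii.) follows. □
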